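# Diffusion-Aware Edge Deletion in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How fast can one decide which links to cut in order to contain a cascade? Khalil, Dilkina and Song showed that, under the linear threshold model, the spread from given sources is supermodular in the set of deleted edges, and they ran the greedy algorithm on sampled live-edge graphs. Each sample takes linear time. However, the number of samples grows with the budget and with the rarity of large cascades, so the total time can be quadratic.

We give a randomized algorithm that, for fixed $\varepsilon$, runs in time $(n+m)^{1+o(1)}$ on every linear threshold network with $n$ nodes and $m$ edges. This holds for all sources and every budget $k$, provided that every edge can be deleted at unit cost. With $k$ edges, the algorithm achieves a $1-1/e$ fraction of the best possible reduction in spread, up to an additive error of $\varepsilon$ times the initial spread. With $O(k\log(n/\varepsilon))$ edges, it brings the *remaining* spread within a factor $1+\varepsilon$ of the optimum for $k$ edges.

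The main tool is a sampler for rare influence paths. It also estimates any given activation probability of at least $1/\mathrm{poly}(n)$ to a fixed relative error in almost linear time.

**Keywords:** diffusion networks; edge deletion; self-avoiding walks; rare events

## 1. INTRODUCTION

An operator who wants to limit a rumor or an infection often knows where it may start. The operator cannot control those sources, but can remove some links. Khalil, Dilkina and Song [9] studied this task under the linear threshold (LT) model.

> **Edge deletion problem:** Given an LT network, a distribution over sources and a budget $k$, remove $k$ edges so as to minimize the expected size of a cascade.

Their aim was an algorithm with both a provable guarantee and a running time linear in the network size. They proved that the objective is supermodular, and implemented the greedy algorithm in time $O(k|\mathcal L|n)$ for polylogarithmically many sources. Here $\mathcal L$ is a sample of live-edge graphs whose size is left as a parameter.

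The difficulty lies in that parameter. Suppose a source feeds a chain of $\lceil\log_2 n\rceil$ edges of weight $1/2$, followed by a path of $n$ edges of weight $1$. The long path accounts for a constant share of the expected spread, yet it is activated with probability at most $1/n$. Sampling live-edge graphs takes $\Omega(n^2)$ time to see this happen even once. So does sampling backward walks from random nodes.

On an acyclic graph, dynamic programming avoids the problem. With cycles, computing the spread is #P-hard [4], because influence travels only along self-avoiding paths.

**Related work.** Greedy edge deletion under LT goes back to Kimura et al. [10], and its analysis to [9]. The closest later work is that of Nguyen et al. [14]. They sample self-avoiding backward walks that hit a source, and obtain a $(1-1/e-\varepsilon)$-approximation to the reduction in spread. Their walks start at random nodes and are discarded if they miss the sources, so the example above applies. The required sample size also grows with $k$. Recent work on sampling for node blocking includes [3, 5].

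For influence *maximization*, Borgs et al. [2] obtained nearly linear time for small $k$. Seddighin [15] and Zhang [16] recently removed the dependence on $k$. In that problem every backward walk is informative, since a seed may be placed anywhere on it. In ours the sources are fixed, and almost all walks may be useless. To our knowledge, no almost linear time algorithm with the guarantees below was known.

We use several existing ideas. Reserving a small part of the budget to shorten the samples follows [16]. Reaching a rare event through intermediate levels is the principle of multilevel splitting [1, 7]. Our proofs also use the argument behind Kac's moment formula [6] and the loop-erasure decomposition of walks [11]. Splitting works only when good levels are available. Our main task is to compute such levels for a process that is not Markovian.

**Our contributions.** Let $R$ be the initial expected spread and $R^*$ the least expected spread attainable by deleting $k$ edges. Let $\psi(N)$ denote any factor of the form $2^{O(\sqrt{\log N\log\log N})}$, which is $N^{o(1)}$.

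> **Main result (Theorem 7, Corollary 8).** Suppose every edge can be deleted at unit cost, and let $0<\varepsilon\le1/4$. For every LT network, source distribution and budget $k$, one can find in time $(n+m)\,\varepsilon^{-3}\,\psi(n/\varepsilon)$, with probability at least $1-1/n$, either of the following:
>
> (a) at most $k$ edges that reduce the spread by at least $(1-1/e)(R-R^*)-\varepsilon R$;
>
> (b) at most $k\lceil\log_2(3n/\varepsilon)\rceil$ edges that leave spread at most $(1+\varepsilon)R^*$.

The proof rests on a restart inequality (Prop. 3). If a self-avoiding walk forgets its past once, its expected reward grows by only a logarithmic factor, up to a negligible additive term. This lets us approximate all activation probabilities above $1/\mathrm{poly}(n)$ within a factor $n^{o(1)}$ simultaneously. These approximations then guide a sampler whose cost per path is essentially the allowed path length.

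The result has limits. Part (a) implies the pure ratio $1-1/e-\varepsilon$ in almost linear time only when the optimum removes at least an $n^{-o(1)}$ fraction of the spread. The slower algorithm of [14] has no such restriction. When the optimum removes less, every solution is already $(1+o(1))$-optimal for the minimization objective. We do not treat edge addition. The factor $\psi$ is large, and we make no claim about practical speed.

## 2. LINEAR THRESHOLD MODEL

### 2.1 Cascades and Susceptibility

An *influence graph* $G=(V,E,w)$ is a simple directed graph with nonnegative weights such that $\sum_u w(u,v)\le1$ for every node $v$. Each node draws an independent uniform threshold in $[0,1]$. It becomes active once the total weight from its active in-neighbors reaches that threshold.

Let $\sigma(a,G)$ be the expected number of nodes that become active, including $a$, when $a$ is the only source. For a probability distribution $p$ on $V$, the *susceptibility* after deleting $S\subseteq E$ is

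$$R(S)=\sum_{a\in V}p(a)\,\sigma(a,G\setminus S).$$

The weights of the remaining edges do not change. We write $R=R(\emptyset)$ and $R^*=\min_{|S|\le k}R(S)$. Always $1\le R(S)\le n$.

Taking $p$ uniform on a set $A$ gives the objective of [9], up to the factor $|A|$. If we also drop the edges entering $A$, we get the spread of $A$ as a jointly activated seed set, up to the same factor.

Arithmetic operations and random draws have unit cost. Alias tables let us draw from a fixed distribution in constant time after linear preprocessing.

### 2.2 Live-Edge Graphs and Traces

In a *live-edge graph*, each node $v$ independently picks $u$ as its parent with probability $w(u,v)$, and otherwise has no parent. The set activated by $a$ has the same distribution as the set of nodes that reach $a$ by following parents [8].

A *route* is a sequence $Q=(z_0,\dots,z_t)$ with $t\ge0$ and $(z_{i+1},z_i)\in E$ for all $i<t$. Its weight $w(Q)$ is the product of its edge weights, and $\mathrm{end}(Q)=z_t$. A *trace* is a route whose nodes are distinct. A trace is live with probability $w(Q)$, and at most one trace from $v$ to $a$ is live. With $\mu(Q)=w(Q)\,p(\mathrm{end}\,Q)$, we therefore have the standard path formula [4]

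$$R(S)=\sum_{\text{traces }Q\text{ with no edge in }S}\mu(Q). \tag{1}$$

Let $f(v)\le1$ be the total $\mu$-mass of the traces starting at $v$. This is the probability that $v$ is activated, and $R=\sum_v f(v)$.

We need a version of $f$ with general rewards. Fix $D\subseteq V$ and $y:D\to\mathbb R_{\ge0}$. The *walk from $v$ in $D$* follows parents from $v$. It stops when the current node has no parent, or its parent lies outside $D$, or its parent has already been visited. Let $Y_v$ be the sum of $y$ over the nodes of this walk. The *value* of $v$ is

$$F(v)=\mathbb E[Y_v]=\sum_{\text{traces }Q\text{ in }D\text{ from }v}w(Q)\,y(\mathrm{end}\,Q). \tag{2}$$

In particular $F\ge y$, and $F=f$ when $D=V$ and $y=p$.

## 3. SPACE OF TRACES

We will estimate large values first and then use them as rewards for estimating smaller ones. For a Markov chain this would be exact. Our walk remembers its past, and replacing its continuation by a stored value erases that memory.

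This section states three properties that control the resulting errors. Their proofs are in the appendix.

### 3.1 Concentration

The number of samples needed to estimate a value depends on the largest value in $D$. It does not depend on the length of the walk.

PROPOSITION 1. *Suppose $F\le\Phi$ on $D$, where $\Phi>0$. Let $\bar Y$ be the average of $T$ independent copies of $Y_v$. For every $x\ge0$, each of the events*

$$\bar Y\ge2F(v)+x\qquad\text{and}\qquad \bar Y\le F(v)/2-x$$

*has probability at most $e^{-Tx/(2\Phi)}$.*

### 3.2 Loops

Let $H=(z_0,\dots,z_t)$ be a trace. An *$i$-loop* of $H$ is a route from $z_i$ back to $z_i$ that

- has between $1$ and $2n$ steps;
- does not visit $z_i$ in between;
- avoids $z_0,\dots,z_{i-1}$.

Let $r_i(H)$ be the total weight of the $i$-loops, and put $r(H)=\sum_i r_i(H)$. Traces with large $r(H)$ have very little total weight.

PROPOSITION 2. *Every trace satisfies $r(H)\le n$. For every node $v$,*

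$$\sum_{\text{traces }H\text{ from }v}w(H)\,e^{r(H)/5}\le4n.$$

### 3.3 Restarts

Let $D'\subseteq D$. Run the walk from $v\in D'$, but erase its memory when it first enters $D\setminus D'$. Its expected reward is

$$F^+(v)=\sum_{\text{traces }Q\text{ in }D'\text{ from }v}w(Q)\Big[y(\mathrm{end}\,Q)+\sum_{u\in D\setminus D'}w(u,\mathrm{end}\,Q)\,F(u)\Big].$$

PROPOSITION 3. *Suppose $F\le\Phi$ on $D$. For every $v\in D'$ and every $\tau\ge0$,*

$$F^+(v)\le(1+\tau)F(v)+4n^2e^{-\tau/5}\Phi.$$

With $\tau=O(\log n)$, the additive term can be made smaller than $\Phi$ by any fixed power of $n$. This is why the inequality is useful for rare events.

## 4. SAMPLING RARE TRACES

Fix an integer $N\ge\max\{n,100\}$ and a number $0<\delta\le1/e$. Put $\lambda=\ln N$ and

$$K=e^{\sqrt{\lambda\ln\lambda}},\qquad J=\lceil\lambda/\ln K\rceil,\qquad \Gamma=26(1+35\lambda),\qquad \Lambda=\Gamma^J,$$

$$\Phi_j=K^{1-j},\qquad \theta_j=\frac{\Phi_j}{12\Gamma K},\qquad T=\lceil24\Gamma K\ln(1/\delta)\rceil.$$

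We use $J$ levels, whose values decrease by a factor $K$ from one to the next. Each level needs about $K$ samples and loses a factor $\Gamma$ through a restart. The choice of $K$ balances these costs, so that $K$, $J$, $\Gamma$ and $\Lambda$ are all at most $\psi(N)$. We will also use

$$K\le N\le K^J,\qquad 2\Gamma K\le N^5,\qquad \frac{T\theta_j}{2\Phi_j}\ge\ln(1/\delta)\ge1. \tag{3}$$

### 4.1 Computing a Guide

Can we estimate the values of all nodes without running a separate walk from each?

OBSERVATION 1. *Given one live-edge graph, all the sums $Y_v$ for $v\in D$ can be computed in $O(n)$ time.*

Indeed, restrict the parent pointers to $D$. A node without a parent has $Y_v=y(v)$. A node on a cycle receives the total reward of that cycle. Every other node has $Y_v=y(v)+Y_{\mathrm{parent}(v)}$.

**Overall Algorithm.** BUILDGUIDE assigns each node a level and a positive number $g(v)$. At stage $j$, the nodes without a level form $D_j$. A step out of $D_j$ is never sampled. Its expected contribution is included exactly in the reward $y_j$.

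> **Algorithm 1: BUILDGUIDE**
>
> Set $D_1=V$. For $j=1,\dots,J$:
>
> 1. For $x\in D_j$, set $y_j(x)=p(x)+\sum_{u\notin D_j}w(u,x)\,g(u)$.
> 2. Draw $T$ fresh live-edge graphs. For $v\in D_j$, let $\widehat F_j(v)$ be the average of $Y_v$, computed for $D_j$ and $y_j$.
> 3. For each $v\in D_j$ with $\widehat F_j(v)\ge2\theta_j$, and for every $v\in D_j$ if $j=J$, give $v$ level $j$ and set $g(v)=4\widehat F_j(v)+5\theta_j$.
> 4. Let $D_{j+1}$ be the set of nodes that still have no level.

Write $F_j$ for the value function (2) of $D_j$ and $y_j$.

THEOREM 4. *BUILDGUIDE runs in time $O(J(m+Tn))$. With probability at least $1-2nJ\delta$, the following hold for all $j$:*

1. *$F_j\le\Phi_j$ on $D_j$;*
2. *$g(v)\ge2F_j(v)+\theta_j$ for every node $v$ of level $j$;*
3. *$g(v)\le\Lambda\,(f(v)+1/N)$ for every node $v$.*

PROOF. The time bound follows from Observation 1. We prove the first two claims by induction on $j$. Initially $F_1=f\le1=\Phi_1$.

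Condition on the stages before $j$, and suppose $F_j\le\Phi_j$. By Prop. 1 and (3), except with probability $2n\delta$,

$$F_j(v)/2-\theta_j\le\widehat F_j(v)\le2F_j(v)+\theta_j\qquad\text{for all }v\in D_j. \tag{4}$$

Assume (4). A node of level $j$ then satisfies

$$2F_j(v)+\theta_j\le g(v)\le8F_j(v)+9\theta_j, \tag{5}$$

which gives claim 2.

Now let $j<J$. A node $u$ of level $j$ has $\widehat F_j(u)\ge2\theta_j$, so (4) gives $\theta_j\le2F_j(u)$. By (5), $g(u)\le26F_j(u)$. Hence, for $x\in D_{j+1}$,

$$y_{j+1}(x)\le26\Big[y_j(x)+\sum_{u\in D_j\setminus D_{j+1}}w(u,x)F_j(u)\Big].$$

Thus $F_{j+1}\le26F_j^+$, where the restart is taken with $D=D_j$ and $D'=D_{j+1}$. Apply Prop. 3 with $\tau=35\lambda$. Since $n\le N$ and $\Gamma\ge104$, we get

$$F_{j+1}(v)\le\Gamma\big(F_j(v)+N^{-5}\Phi_j\big)\qquad\text{for }v\in D_{j+1}. \tag{6}$$

Every $v\in D_{j+1}$ has $\widehat F_j(v)<2\theta_j$, so $F_j(v)<6\theta_j$ by (4). Then (6) and (3) give

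$$F_{j+1}(v)\le\frac{\Phi_j}{2K}+\frac{\Phi_j}{2K}=\Phi_{j+1}.$$

This completes the induction. A union bound over the stages gives the stated probability.

For claim 3, iterate (6), using $\Phi_j\le1$ and $J\le N^4$. For $v\in D_j$ this gives $F_j(v)\le\Gamma^{J-1}(f(v)+1/N)$. At a level $j<J$ we have $g\le26F_j$. At level $J$ we have $g\le8F_J+9/N$, because $\theta_J\le K^{-J}\le1/N$. In both cases

$$g(v)\le26\,\Gamma^{J-1}(f(v)+1/N)\le\Lambda\,(f(v)+1/N). \qquad\square$$

### 4.2 Drawing a Trace

Can a guide that is wrong by a factor $\Lambda$ still produce traces with the right distribution? It can, because the guide values cancel along a trace. They affect only the probability of success.

**Overall Algorithm.** DRAWTRACE builds a route in segments. Each new segment starts at a smaller level than the previous one, so there are at most $J$ segments. Self-avoidance between segments is checked at the end.

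> **Algorithm 2: DRAWTRACE$(v,L)$**, for an integer $L\ge1$
>
> 1. Set $u=v$ and $Q=(v)$.
> 2. Let $j$ be the level of $u$. Run $T$ independent walks from $u$ in $D_j$, cutting each off after $L$ steps. Give every visit to a node $x$, including the initial visits to $u$, mass $y_j(x)$. Let $W$ be the total mass.
> 3. Select at most one visit, each with probability equal to its mass divided by $\max\{W,Tg(u)\}$. If none is selected, return FAIL. Otherwise let $x$ be its node, and extend $Q$ along that walk from $u$ to $x$.
> 4. With probability $p(x)/y_j(x)$, go to line 6.
> 5. Choose $u\notin D_j$ with probability proportional to $w(u,x)g(u)$. Append $u$ to $Q$ and go to line 2.
> 6. Return $Q$ if it is a trace with at most $L$ edges. Otherwise return FAIL.

The tables needed in line 5 are prepared once, in time $O(J(n+m))$.

THEOREM 5. *Suppose the guide satisfies the claims of Theorem 4. Then DRAWTRACE runs in time $O(JTL)$. Its output is within total variation distance $J\delta$ of the following ideal distribution: each trace $Q$ from $v$ with at most $L$ edges has probability $\mu(Q)/g(v)$, and FAIL has the remaining probability.*

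PROOF. The time bound is immediate. Consider one execution of lines 2 and 3, starting at a node $u$ of level $j$. Let $P$ be a trace in $D_j$ from $u$ with at most $L$ edges. Let $q(P)$ be the probability that $P$ is the selected segment.

Each of the $T$ walks begins with $P$ with probability $w(P)$. The denominator in line 3 is at least $Tg(u)$. Hence

$$q(P)\le q^\circ(P):=\frac{w(P)\,y_j(\mathrm{end}\,P)}{g(u)}.$$

The numbers $q^\circ(P)$ sum to at most $F_j(u)/g(u)\le1$. Moreover,

$$\sum_P\big(q^\circ(P)-q(P)\big)=\mathbb E\Big[\frac W{Tg(u)}-\frac W{\max\{W,Tg(u)\}}\Big]=\frac{\mathbb E[(W/T-g(u))_+]}{g(u)}.$$

Cutting off the walks only lowers $W$, and $g(u)\ge2F_j(u)+\theta_j$. By Prop. 1, the last expression is at most

$$\frac1{g(u)}\int_0^\infty e^{-T(\theta_j+x)/(2\Phi_j)}\,dx=\frac{2\Phi_j}{Tg(u)}\,e^{-T\theta_j/(2\Phi_j)}\le\delta.$$

The final inequality uses $g(u)\ge\theta_j$ and (3).

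Define the *ideal procedure* by selecting each segment $P$ with probability $q^\circ(P)$, and failing with the remaining probability. The real and ideal procedures can be coupled so that they disagree with probability at most $\delta$ per segment, and so at most $J\delta$ overall.

It remains to compute the ideal output. A trace $Q$ from $v$ with at most $L$ edges can be produced in exactly one way. If $v$ has level $j$, the first segment must be the longest prefix of $Q$ inside $D_j$. The same rule then applies from the next node onward.

Call these segments $P_1,\dots,P_s$. Let $P_i$ run from $u_i$ to $x_i$, and let $j_i$ be the level of $u_i$. The probability of producing $Q$ is

$$\prod_{i=1}^{s}\frac{w(P_i)\,y_{j_i}(x_i)}{g(u_i)}\cdot\prod_{i=1}^{s-1}\frac{w(u_{i+1},x_i)\,g(u_{i+1})}{y_{j_i}(x_i)}\cdot\frac{p(x_s)}{y_{j_s}(x_s)}=\frac{\mu(Q)}{g(v)}. \qquad\square$$

Taking $L=n$ shows that $f(v)\le g(v)$. So the guide approximates every activation probability above $1/N$ within a factor $2\Lambda$. Any single one can be refined further.

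COROLLARY 6. *Given nodes $a,v$ and numbers $\rho,\varepsilon\in(0,1)$, suppose that $a$ activates $v$ with probability at least $\rho$. This probability can be estimated within a factor $1\pm\varepsilon$, with success probability at least $1-1/n$, in time $(n+m)\,\varepsilon^{-2}\,\psi(n/(\rho\varepsilon))$.*

PROOF. Let $p$ be concentrated at $a$. Take

$$N=\lceil100n/(\rho\varepsilon)\rceil,\qquad M=\lceil12\Lambda\varepsilon^{-2}\ln N\rceil,\qquad \delta=\frac1{NJ(M+2n)}.$$

Build the guide, call DRAWTRACE$(v,n)$ $M$ times, and return $g(v)$ times the fraction of successes.

Except with probability $1/N$, the guide is valid and the calls agree with ideal ones. An ideal call succeeds with probability $f(v)/g(v)\ge1/(2\Lambda)$. By Chernoff's bound, the ideal estimate misses the stated accuracy with probability at most $2N^{-2}$. Since $\ln(1/\delta)=O(\log N)$, the time bound follows. □

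## 5. SCALABLE EDGE DELETION

By (1), the reduction $h(S)=R-R(S)$ is the $\mu$-mass of the traces that $S$ hits. Theorem 5 lets us sample this coverage function however small $R/n$ is.

**Scaling Up.** We need roughly $k$ successful samples, and a trace can have $n-1$ edges. Can we avoid paying $kn$? A few uniformly random edges hit almost all traces that are much longer than $m/k$. We reserve a small part of the budget for such edges and sample only the short traces. The factor $k$ then cancels.

**Overall Algorithm.** We may assume $1\le k\le m$.

> **Algorithm 3: FASTCUTTING**
>
> 1. Set $\gamma=\varepsilon/4$, $N=\lceil10(n+m)/\gamma\rceil^2$ and $b=\lfloor\gamma k\rfloor$. Set $L=\lceil2m\ln N/b\rceil$ if $b\ge1$, and $L=n$ otherwise.
> 2. Set $M=\lceil6\Lambda(k+2)\gamma^{-2}\ln N\rceil$ and $\delta=1/(NJ(M+2n))$.
> 3. Let $B$ consist of $b$ edges drawn independently and uniformly from $E$.
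> 4. Run BUILDGUIDE on $G$, and put $Z=\sum_v g(v)$.
> 5. Repeat $M$ times: draw $v$ with probability $g(v)/Z$, call DRAWTRACE$(v,L)$, and store the trace if the call succeeds.
> 6. Greedily choose a set $C$ of $k-b$ edges, each hitting as many stored traces as possible that are not yet hit by $C$.
> 7. Return $S=B\cup C$.

THEOREM 7. *Let $0<\varepsilon\le1/4$, and suppose every edge can be deleted at unit cost. FASTCUTTING runs in time $(n+m)\,\varepsilon^{-3}\,\psi(n/\varepsilon)$ and returns at most $k$ edges. With probability at least $1-\varepsilon/n^2$,*

$$R-R(S)\ge(1-1/e)(R-R^*)-\varepsilon R.$$

PROOF. Call a trace *short* if it has at most $L$ edges, and *long* otherwise. Let $\ell$ be the mass of the long traces. Let $h_L(X)$ be the mass of the short traces hit by an edge set $X$.

*Long traces.* If $b=0$, there are none. Otherwise, $B$ misses a given long trace with probability at most $e^{-bL/m}\le N^{-2}$. By Markov's inequality, except with probability $1/N$, the long traces missed by $B$ have mass at most $R/N\le\gamma R$.

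*Short traces.* By Theorems 4 and 5, except with probability $(2n+M)J\delta=1/N$, the guide is valid and all $M$ calls agree with independent ideal calls. Fix a valid guide and consider the ideal calls. Since $R\ge1$ and $N\ge n$,

$$Z\le\Lambda(R+n/N)\le2\Lambda R.$$

Each repetition in line 5 returns a given short trace $Q$ with probability $\mu(Q)/Z$. Let $\widehat h(X)$ be $Z/M$ times the number of stored traces hit by $X$. That number is binomial with mean $Mh_L(X)/Z\le MR/Z$. Chernoff's bound gives

$$\Pr\big[\,|\widehat h(X)-h_L(X)|>\gamma R\,\big]\le2\exp\Big(-\frac{\gamma^2MR}{3Z}\Big)\le2N^{-(k+2)}.$$

There are at most $(m+1)^k\le N^k$ sets of at most $k$ edges. So, except with probability $2N^{-2}$, all of them satisfy $|\widehat h(X)-h_L(X)|\le\gamma R$.

*The greedy step.* Let $S^*$ be an optimal set. After $i$ steps, greedy coverage attains at least a $1-(1-1/k)^i$ fraction of the coverage of any $k$ edges [13]. Since $k-b\ge(1-\gamma)k$,

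$$\widehat h(C)\ge(1-e^{\gamma-1})\,\widehat h(S^*)\ge(1-1/e-\gamma)\,\widehat h(S^*).$$

Using the estimates for $C$ and $S^*$, and $h_L(S^*)\le R$, we obtain

$$h_L(C)\ge(1-1/e)\,h_L(S^*)-3\gamma R.$$

Adding the long traces hit by $B$ gives

$$h(S)\ge h_L(C)+\ell-\gamma R\ge(1-1/e)\big(h_L(S^*)+\ell\big)-4\gamma R\ge(1-1/e)\,h(S^*)-\varepsilon R.$$

The total failure probability is at most $3/N\le\varepsilon/n^2$.

*Running time.* If $b\ge1$, then $b\ge\gamma k/2$, so $kL\le k+4m\ln N/\gamma$. If $b=0$, then $k<1/\gamma$, so $kL\le n/\gamma$. In both cases

$$ML\le(n+m)\,\varepsilon^{-3}\,\psi(N).$$

Also $\ln(1/\delta)=O(\log N)$, so $JT\le\psi(N)$. Line 5 takes time $O(MJTL)$. With bucketed counters, line 6 takes time $O(m+ML)$. The guide costs $(n+m)\psi(N)$. Finally, $N$ is polynomial in $n/\varepsilon$. □

If the optimum removes at least a fraction $\rho$ of the spread, running the algorithm with accuracy $\varepsilon\rho$ gives the ratio $1-1/e-\varepsilon$ for the reduction.

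The error in Theorem 7 is proportional to the *current* spread, and the running time does not depend on that spread. Repeating the algorithm therefore gives a multiplicative guarantee for the minimization objective. The recurrence is the usual one for greedy supermodular minimization [12].

COROLLARY 8. *Under the assumptions and within the time bound of Theorem 7, one can find at most $k\lceil\log_2(3n/\varepsilon)\rceil$ edges whose deletion leaves susceptibility at most $(1+\varepsilon)R^*$, with probability at least $1-1/n$.*

PROOF. Run FASTCUTTING $s=\lceil\log_2(3n/\varepsilon)\rceil$ times with accuracy $\eta=\varepsilon/3$, each time on the graph left by the previous runs. If at most $k$ edges remain, delete them all and stop. Let $R_i$ be the susceptibility after $i$ runs.

In each remaining graph the optimum for $k$ edges is at most $R^*$. Theorem 7 therefore gives

$$R_{i+1}\le(1-1/e)R^*+(1/e+\eta)R_i.$$

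Since $\eta\le1/12$, $R_0\le n$ and $R^*\ge1$,

$$R_s\le\frac{1-1/e}{1-1/e-\eta}\,R^*+2^{-s}n\le(1+2\eta)R^*+\eta\le(1+\varepsilon)R^*.$$

The failure probability is at most $s\eta/n^2\le1/n$. The factor $s$ in the running time is absorbed by $\psi$. □

Theorem 7 and Corollary 8 also hold for blocking non-source nodes, at unit cost, when the seeds are activated jointly. In that setting, a trace of positive mass with $t$ edges contains $t$ non-source nodes, and it is destroyed exactly when one of them is blocked. The same proofs apply with these nodes in place of edges in the definitions of $L$, $B$ and $C$.

## APPENDIX

**Proof of Prop. 1.** We first show by induction on $j\ge1$ that, for every $v\in D$,

$$\mathbb E[Y_v^j]\le j!\,F(v)\,\Phi^{j-1}. \tag{7}$$

The case $j=1$ is the definition of $F$. Let the walk be $z_0,z_1,\dots$, and let $U_i$ be the reward collected from position $i$ onward. Since $U_i^j-U_{i+1}^j\le j\,y(z_i)\,U_i^{j-1}$, summing over $i$ gives

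$$Y_v^j\le j\sum_i y(z_i)\,U_i^{j-1}.$$

Condition on the walk beginning with $z_0,\dots,z_i$. This fixes only the parents of $z_0,\dots,z_{i-1}$. The continuation is a walk from $z_i$ in $D\setminus\{z_0,\dots,z_{i-1}\}$. It can be coupled to be an initial part of an unconditioned walk from $z_i$ in $D$.

By induction, the conditional expectation of $U_i^{j-1}$ is at most $(j-1)!\,\Phi^{j-1}$. Since $\mathbb E\sum_i y(z_i)=F(v)$, this proves (7).

Put $\beta=1/(2\Phi)$. From (7),

$$\mathbb E\,e^{\beta Y_v}\le1+F(v)/\Phi\le e^{2\beta F(v)}.$$

Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we also get

$$\mathbb E\,e^{-\beta Y_v}\le1-\beta F(v)+\beta^2F(v)\Phi\le e^{-\beta F(v)/2}.$$

Markov's inequality, applied to $e^{\beta T\bar Y}$ and $e^{-\beta T\bar Y}$, gives both bounds. □

**Proof of Prop. 2.** The weight of a route is the probability that it is followed by the Markov chain that draws a fresh parent at every step. No $i$-loop is a proper prefix of another, so the $i$-loops are disjoint events for this chain. Hence $r_i(H)\le1$ and $r(H)\le n$.

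Let $\alpha=1-1/(2n)$, and give a route with $t$ steps the *discounted weight* $\alpha^t w(\cdot)$. The routes from $v$ with any fixed number of steps have total weight at most $1$. So all routes from $v$ have total discounted weight at most $2n$.

Take a trace $H=(z_0,\dots,z_t)$ from $v$. At each $z_i$, insert either nothing or one $i$-loop. The resulting route determines $H$ and all the insertions. Indeed, the insertion at $z_0$ ends at the last visit to $z_0$, because everything later avoids $z_0$. The next node, if there is one, is $z_1$, and the argument repeats.

The steps of $H$ contribute a discount of at least $\alpha^n\ge1/2$. The steps of each loop contribute at least $\alpha^{2n}\ge1/4$. Therefore

$$\sum_{H\text{ from }v}\frac{w(H)}2\prod_i\Big(1+\frac{r_i(H)}4\Big)\le2n.$$

The claim follows because $1+x/4\ge e^{x/5}$ for $0\le x\le1$. □

**Proof of Prop. 3.** Expand $F(u)$ by (2) in the definition of $F^+(v)$. We obtain two kinds of terms.

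The first kind are traces from $v$ inside $D'$. The second kind are pairs $(Q,P)$, where $Q$ is a trace in $D'$ from $v$ and $P$ is a trace in $D$ starting at some $u\in D\setminus D'$. Such a pair contributes

$$w(Q)\,w(u,\mathrm{end}\,Q)\,w(P)\,y(\mathrm{end}\,P).$$

Concatenating the pairs in which $Q$ and $P$ are disjoint gives each trace in $D$ from $v$ that leaves $D'$ exactly once. Together with the terms of the first kind, these sum to $F(v)$. It remains to bound the intersecting pairs.

For an intersecting pair, let $z$ be the first node of $Q$ that lies on $P$, and let $i$ be its position in $Q$. Define two routes:

- $H$ follows $Q$ up to $z$, and then follows $P$ from $z$ to its end.
- $\omega$ follows $Q$ from $z$ to its end, steps to $u$, and then follows $P$ up to $z$.

The nodes of $Q$ before $z$ do not lie on $P$, so $H$ is a trace in $D$ from $v$. The route $\omega$ avoids those same nodes. It has fewer than $2n$ steps. It visits $z$ only at its two ends, because $Q$ and $P$ are traces. Thus $\omega$ is an $i$-loop of $H$.

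The pair contributes exactly $w(H)\,w(\omega)\,y(\mathrm{end}\,H)$. It can also be recovered from $(H,i,\omega)$, since $u$ is the first node of $\omega$ outside $D'$. Consequently,

$$F^+(v)\le F(v)+\sum_{\text{traces }H\text{ in }D\text{ from }v}w(H)\,y(\mathrm{end}\,H)\,r(H).$$

The traces with $r(H)\le\tau$ contribute at most $\tau F(v)$ to the sum. By Prop. 2, the others have total weight at most $4ne^{-\tau/5}$. Each of them has $r(H)\le n$ and $y(\mathrm{end}\,H)\le\Phi$. They therefore contribute at most $4n^2e^{-\tau/5}\Phi$. □
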